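# Pointwise Optimal Triangulations and Worst Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** For functions with bounded second derivatives, linear interpolation over the Delaunay triangulation minimizes the worst case error at all points at once. In this report we ask which other classes of functions have such a triangulation. We work in $\Re^k$, $k\ge2$, with classes that are equicontinuous once affine terms are removed. We show that every sample has a pointwise optimal triangulation exactly when the class contains, up to sign, affine terms and limits, a single convex function that is worst at every point of every simplex. For translation invariant classes this function must be quadratic. For these classes we also prove an approximate version: if every sample has a triangulation within a factor $M$ of the best at each point, then the Delaunay triangulation of one fixed positive semidefinite quadratic form is always within a factor $k^2M^4$.

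## Introduction

A function may be learned from examples by triangulating the inputs and interpolating linearly. It was shown in [Omohundro, 1989] that, for functions with a common bound on their second derivatives, the Delaunay triangulation has the least worst case error *at every point*. This is a surprising kind of optimality. Each test point has a best simplex, but there is no evident reason why the simplices preferred by different points should fit together. In Omohundro's proof they do because one function, the paraboloid, is worst everywhere.

Here we prove that this is the only way it can happen. We assume only that the dimension is at least two and that the class is equicontinuous modulo affine functions. No smoothness, convexity or symmetry is required. One consequence is that pointwise optimality is lost, for every rule of triangulation, if the Hessian is bounded in Frobenius norm rather than operator norm. Another is that for Lipschitz functions no rule is within any constant factor of the best at every point.

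Earlier optimality results start from a given function or class. Quadratic functions are treated in [D'Azevedo and Simpson, 1989] and [Rajan, 1994], and the sharp error for bounded second derivatives in [Waldron, 1998]. Pointwise optimality among all convex weights that reproduce affine functions appears in [Opocher, 2026]. The lifting construction of [Edelsbrunner and Seidel, 1986] gives the best triangulation for any one convex function [Chen and Xu, 2004], and the sufficiency of our condition follows directly from it. Our contribution is the necessity. The closest converse we know is [Lambert, 1993], which identifies the systematic, local edge-flipping rules in the plane as generalizations of Delaunay rules for convex distance functions. That result concerns the combinatorial rule, while ours determines the function classes and their errors, in every dimension $k\ge2$.

After the definitions, we state the characterization, prove it in six lemmas and give some consequences. The last section reuses the first lemma to treat triangulations that are only nearly optimal.

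## Basic Concepts

Throughout, $k\ge2$ and "interior" means relative interior. We write $ab$ or $[a,b]$ for a segment. A *sample* is a finite set of at least $k+1$ points of $\Re^k$, any $k+1$ of which are affinely independent. It is in *convex position* if all its points are vertices of its convex hull. A *triangulation* of a sample is a face-to-face decomposition of its hull into $k$-simplices whose vertices are exactly the sample points.

Let $S$ be a simplex of any dimension with vertices $p_i$, and let $y=\sum\lambda_ip_i\in S$ have barycentric coordinates $\lambda_i$. The signed interpolation error of $f$ is

$$J_f(y,S)=\sum_i\lambda_if(p_i)-f(y). \tag{EQ 1}$$

We write $J(y,S)$ for the linear functional $f\mapsto J_f(y,S)$. If $a$ is a vertex of $S$, $z\in S$, and $y=(1-\tau)a+\tau z$ with $0\le\tau\le1$, then

$$J(y,S)=J(y,az)+\tau J(z,S). \tag{EQ 2}$$

If $g$ is convex then $J_g(y,S)\ge0$, and equality at one interior point forces $g$ to be affine on $S$.

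We *normalize* a function by subtracting the affine function that agrees with it at the origin and the $k$ standard basis vectors. This does not change its errors. A nonempty class $F$ of real functions on $\Re^k$ is *admissible* if its normalized members are equicontinuous at each point. Let $K$ be the closure, under locally uniform convergence, of the normalized functions $\pm f$ with $f\in F$. For admissible $F$ it is compact by the Arzelà–Ascoli theorem. The *worst case error* is

$$E(y,S)=\sup_{f\in F}|J_f(y,S)|=\max_{f\in K}J_f(y,S). \tag{EQ 3}$$

By compactness this is jointly continuous in the weights $\lambda_i$ and the points $p_i$, even where the points become dependent. More generally, $N(\nu)=\max_{f\in K}\nu(f)$ is a seminorm on the finite linear combinations $\nu$ of point evaluations that vanish on affine functions.

For a triangulation $T$, let $E(y,T)$ be the error in any of its simplices containing $y$. For $M\ge1$, we call $T$ *$M$-optimal* if $E(y,T)\le M\,E(y,T')$ for every triangulation $T'$ of the same sample and every $y$ in the hull. When $M=1$ we call it *optimal*.

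Following [Veselý and Zajíček, 1989], we say that $\phi$ *controls* $F$ if $\phi+f$ and $\phi-f$ are convex for every $f\in F$. Then $\phi$ is convex, it also controls $K$, and $E\le J_\phi$. The functions controlled by $C|x|^2$ are those whose second derivative along every line is bounded by $2C$ in the weak sense.

Finally, lift a sample to the graph of a convex function $\phi$. All the lifted points lie on their lower convex hull. Triangulating the faces of this hull and projecting gives a *$\phi$-Delaunay triangulation*. These are exactly the triangulations on which the interpolant of $\phi$ is as low as possible at every point. The choice $\phi=|x|^2$ gives the ordinary Delaunay triangulation, and any positive definite quadratic form gives it after a linear change of coordinates.

## Classes with an Optimal Triangulation

**Theorem 1.** Let $F$ be an admissible class on $\Re^k$, $k\ge2$. The following are equivalent.

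(a) Every sample has an optimal triangulation.

(b) Every sample of $k+2$ points in convex position has an optimal triangulation.

(c) Some function $\phi\in K$ controls $F$.

When they hold, $\phi$ is unique, $E(y,S)=J_\phi(y,S)$ for all $y$ and $S$, and the optimal triangulations are exactly the $\phi$-Delaunay triangulations.

If (c) holds, then $E\le J_\phi$ by control and $E\ge J_\phi$ because $\phi\in K$. The equality $E=J_\phi$ determines the normalized function $\phi$, and gives (a) and the description of the optimal triangulations. Clearly (a) implies (b).

The remaining implication occupies the next six lemmas. The first allows us to flatten a sample without losing the hypothesis. We state it for general $M$ because we need it again later.

**Lemma 1.** Let $W$ be the vertex set of a $j$-dimensional convex polytope, $2\le j\le k$. Let $A$ be an affine map from its affine hull to $\Re^k$, not necessarily injective, and put $E^A(w,\sigma)=\max_{f\in K}J_{f\circ A}(w,\sigma)$. Suppose that every sample of $|W|+k-j$ points in convex position has an $M$-optimal triangulation.

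(a) The polytope can be tiled by $j$-simplices $\sigma$ with vertices in $W$ so that

$$E^A(w,\sigma)\le M\,E^A(w,\sigma') \tag{EQ 4}$$

whenever $\sigma'$ is a $j$-simplex with vertices in $W$ whose interior meets that of $\sigma$, and $w\in\sigma\cap\sigma'$.

(b) Suppose the polytope is a *bipyramid*, the hull of a $(j-1)$-simplex $S'$ and a segment $ad$ which meet in a single point interior to both. It has two triangulations, one with the face $S'$ and one with the edge $ad$. For one of them, $E^A$ is everywhere at most $M$ times its value for the other.

**Proof.** (a) First let $j=k$. Choose samples $W_n\to W$ and invertible affine maps $A_n\to A$. For large $n$ the sample $A_nW_n$ is in convex position. Pull an $M$-optimal triangulation of it back to $W_n$, and pass to a subsequence on which the same sets of vertex labels span its simplices. The simplices that remain nondegenerate in the limit have disjoint interiors and the full total volume, so they tile the polytope.

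Let $w$ be interior to both a tile $\sigma$ and a competitor $\sigma'$. For large $n$ it lies in the corresponding simplices $\sigma_n$ and $\sigma_n'$. The simplex $\sigma_n'$ belongs to some triangulation of $W_n$, obtained by adding the other points one at a time and joining each to the facets it sees. Hence $E^{A_n}(w,\sigma_n)\le M E^{A_n}(w,\sigma_n')$. Continuity gives (EQ 4) at $w$, and then on all of $\sigma\cap\sigma'$.

If $j<k$, take a pyramid over the polytope $k-j$ times and extend $A$ affinely in any way. Every $k$-simplex on the resulting vertices is the iterated pyramid over a $j$-simplex on $W$, and two of them overlap exactly when their bases do. The case $j=k$ therefore gives the result.

(b) The $j$-simplices on these vertices are the two containing $S'$ and the $j$ containing $ad$. Each of the first kind overlaps each of the second kind. The tiling in (a) is thus one of the two triangulations, and (EQ 4) compares it with the other everywhere. Q.E.D.

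In Lemmas 2 through 6 we assume condition (b) of the theorem, so that Lemma 1(b) holds with $M=1$.

**Lemma 2.** On each line $L$ there is a convex function $\phi_L$ such that $E(y,ab)=J_{\phi_L}(y,ab)$ for every segment $ab\subset L$ and every $y\in ab$.

**Proof.** Fix four points $x_1,x_2,x_3,x_4$ in order on $L$. Identify a combination of evaluations at these points with its vector of coefficients, and let $\delta_i$ be evaluation at $x_i$. The combinations that vanish on affine functions form a plane with basis

$$u=J(x_2,x_1x_3),\qquad v=J(x_3,x_2x_4).$$

The main step is to show that

$$N(su+tv)=sN(u)+tN(v)\qquad(s,t\ge0). \tag{EQ 5}$$

This holds for any seminorm with $N(u)=0$ or $N(v)=0$, so assume that both are positive.

For $0<\theta<1$ the vector $\kappa=(1-\theta)v-\theta u$ has signs $(-,+,-,+)$. It is therefore the affine dependence among the vertices of a convex quadrilateral $w_1w_2w_3w_4$. The $x_i$ satisfy the same dependence, so $w_i\mapsto x_i$ extends to an affine map $A$.

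Let $\Delta$ be the tetrahedron of probability vectors on four points. The vectors $\lambda\in\Delta$ representing a given point of the quadrilateral form a chord of $\Delta$ in the direction $\kappa$, possibly of zero length. Its initial end gives the barycentric coordinates in the triangulation with diagonal $w_1w_3$. Its final end gives those in the triangulation with diagonal $w_2w_4$. The errors $E^A$ for the two triangulations are the values at these ends of the continuous function

$$e(\lambda)=\max_{f\in K}\Big(\sum\lambda_if(x_i)-f\big(\textstyle\sum\lambda_ix_i\big)\Big).$$

Call $\theta$ *rising* if on every chord $e$ is at least as large at the final end as at the initial end. Call it *falling* if the reverse inequality holds on every chord. By Lemma 1(b), every $\theta$ is rising or falling. No coordinate of $\kappa$ vanishes, so the ends of the chord through a fixed $\lambda$ vary continuously with $\theta$. Both sets are therefore closed in $(0,1)$.

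Consider the chord representing the crossing point of the diagonals. Its initial and final ends are the negative and positive parts of $\kappa$, scaled to have sum one. As $\theta\to0$ they tend to $\delta_3$ and $\delta_3+v$, where $e$ equals $0$ and $N(v)$. As $\theta\to1$ they tend to $\delta_2+u$ and $\delta_2$, where $e$ equals $N(u)$ and $0$. Thus small $\theta$ are rising and large $\theta$ are falling. Since $(0,1)$ is connected, some $\theta$ is both. We fix this value, for which *$e$ is equal at the two ends of every chord*.

Let $\ell$ be the linear form with $\ell(u)=1-\theta$ and $\ell(v)=\theta$, so that its kernel is spanned by $\kappa$. For $i=2,3$ put

$$\Delta_i=\Big\{\lambda-\delta_i:\ \lambda\in\Delta,\ \sum_r\lambda_rx_r=x_i\Big\}.$$

These are triangles. The vertices of $\Delta_2$ are $0,u,J(x_2,x_1x_4)$, and those of $\Delta_3$ are $0,v,J(x_3,x_1x_4)$. Both lie in the cone of (EQ 5), because $s$ and $t$ are positive multiples of $\lambda_1$ and $\lambda_4$. On them $e(\lambda)=N(\lambda-\delta_i)$. Moving in the direction $\kappa$ preserves $\sum\lambda_rx_r$, so $N$ is equal at the two ends of every level segment of $\ell$ in $\Delta_i$.

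Let $g,h$ be the nonzero vertices of $\Delta_i$. On the side $gh$ we have $\lambda_i=0$, so this side is not parallel to $\kappa$, and we may suppose $\ell(g)>\ell(h)>0$. Each point of $gh$ is then one end of a level segment whose other end is on the side $0g$. Hence $N=c_i\ell$ on $gh$, where $c_i=N(g)/\ell(g)$, and by homogeneity $N=c_i\ell$ on all of $\Delta_i$.

A convex function that agrees with a linear function on an open set is at least that linear function everywhere. Thus $N\ge c_2\ell$ and $N\ge c_3\ell$. Evaluating at $v$ and $u$ gives $c_2=c_3$, and then

$$N(su+tv)\ge c_2\,\ell(su+tv)=sN(u)+tN(v).$$

With the triangle inequality this proves (EQ 5).

Now let $a,y,z,b$ be in order on $L$, with $y=(1-\tau)a+\tau z$. For $S=ab$, both terms on the right of (EQ 2) lie in the cone belonging to these four points. Therefore

$$E(y,ab)=E(y,az)+\tau E(z,ab). \tag{EQ 6}$$

So $E(\cdot,ab)-E(\cdot,az)$ is affine on $az$. Shortening the other end in the same way, we see that the error functions of any two nested segments differ by an affine function on the smaller one. Exhaust $L$ by nested segments and adjust the negatives of their error functions by affine terms so that they agree. This gives a function $\phi_L$ with $\phi_L+E(\cdot,ab)$ affine on every $ab$. Since $E$ vanishes at the endpoints, $E=J_{\phi_L}$. Since $E\ge0$, $\phi_L$ is convex. Q.E.D.

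It follows that $\phi_L\pm f$ is convex on $L$ for every $f\in K$. We call $f\in K$ *tight* on a segment of $L$ if $\phi_L-f$ is affine there. This is equivalent to $J_f=E$ at one interior point of the segment, and it is preserved under limits in $K$. We call a segment *flat* if $E$ vanishes on it. Every $f\in K$ is tight on a flat segment.

**Lemma 3.** Let $S$ be a simplex of dimension at least two with an edge $ab$ that is not flat, and let $S'$ be the facet opposite $a$. Write an interior point of $S$ as $y=(1-\tau)a+\tau z$ with $z\in S'$. If $y$ is close enough to the midpoint of $ab$, then

$$E(y,S)=E(y,az)+\tau E(z,S'). \tag{EQ 7}$$

**Proof.** By (EQ 2) and the triangle inequality, the left side is at most the right, with equality if $E(z,S')=0$. So suppose $E(z,S')>0$.

As $y$ tends to the midpoint of $ab$, the point $z$ tends to $b$. Then $E(z,S')\to0$, while $E(z,[a,2z-a])\to E(b,[a,2b-a])$. The latter is positive because $\phi_L$ is not affine on $ab$. Take $y$ so close that $E(z,[a,2z-a])>E(z,S')$.

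Move a point $d$ from $z$ to $2z-a$. The error $E(z,ad)$ starts at zero, so there is a first position $d_1$ at which it equals $E(z,S')$. For $d$ strictly between $z$ and $d_1$, consider the bipyramid on $S'$ and $ad$. Its triangulation with the edge $ad$ is strictly better at $z$. By Lemma 1(b) it is at least as good at $y$. Using (EQ 6),

$$E(y,S)\ge E(y,ad)=E(y,az)+\tau E(z,ad).$$

Let $d$ tend to $d_1$. Q.E.D.

**Lemma 4.** For every triangle $abc$, some $f\in K$ is tight on all three sides.

**Proof.** If all the sides are flat, any $f$ will do. Otherwise suppose $ab$ is not flat, and let $m$ be its midpoint. For an interior point $y$ near $m$, choose $f_y\in K$ with $J_{f_y}(y,abc)=E(y,abc)$. Comparing (EQ 2) with (EQ 7) shows that $J_{f_y}(z,bc)=E(z,bc)$, so $f_y$ is tight on $bc$. Exchanging $a$ and $b$ shows that the same $f_y$ is tight on $ac$. A limit point $f$ of the $f_y$ as $y\to m$ is tight on these two sides and satisfies $J_f(m,ab)=E(m,ab)$. Q.E.D.

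**Lemma 5.** There is one function $\phi$ on $\Re^k$ with $E(y,ab)=J_\phi(y,ab)$ on every segment. In particular $\phi$ is convex and controls $F$.

**Proof.** We first establish some regularity. Let $ab$ be a chord of the ball of radius $R+1$ about the origin. For $f\in K$ the functions $-E(\cdot,ab)\pm f$ are convex on $ab$ and bounded by a constant depending only on $K$ and $R$. They are therefore uniformly Lipschitz at distance at least one from the ends. Hence the members of $K$ are uniformly Lipschitz on the ball of radius $R$.

Each $f\in K$ is a difference of convex functions on every line, so it has one-sided directional derivatives $f'(x;v)$. Put

$$B_f(x,c)=f(c)-f(x)-f'(x;c-x).$$

If $L$ is the line through $x$ and $c$, the convexity of $\phi_L\pm f$ gives

$$|B_f(x,c)|\le B_{\phi_L}(x,c). \tag{EQ 8}$$

Taking $c=x+tv$ with $t\downarrow0$ shows that the difference quotients converge uniformly over $K$. So $f\mapsto f'(x;v)$ is continuous on $K$. Call $x$ *regular* if $f'(x;v)$ is linear in $v$ for every $f\in K$. By continuity it is enough to check this on a countable dense subset of $K$. Locally Lipschitz functions are differentiable almost everywhere (Rademacher's theorem), so almost every point is regular.

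For regular $x$ define the locally Lipschitz function

$$\psi_x(c)=\max_{f\in K}B_f(x,c).$$

By (EQ 8) the maximum equals $B_{\phi_L}(x,c)$ and is attained by every $f$ that is tight on $xc$. In particular, $J_{\psi_x}=E$ on all segments with endpoint $x$.

Fix a regular point $o$ and set $\phi=\psi_o$. Let $b\ne o$ be a regular point at which $\phi$ is differentiable, and let $c$ be off the line through $o$ and $b$. By Lemma 4, choose $f$ tight on the three sides of $obc$. The function $g=B_f(o,\cdot)$ differs from $f$ by an affine function. It satisfies $g\le\phi$, with equality at $b$ and at $c$. Thus $g'(b;v)\le\phi'(b;v)$ for all $v$, and since both sides are linear in $v$ they are equal. Consequently

$$B_\phi(b,c)=B_g(b,c)=B_f(b,c)=\psi_b(c).$$

By continuity $B_\phi(b,c)=\psi_b(c)$ for all $c$, so $\phi-\psi_b$ is affine. Hence $J_\phi=E$ on all segments with endpoint $b$. Such points $b$ are dense, and continuity extends the equality to every segment. Q.E.D.

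**Lemma 6.** After normalization, the function $\phi$ of Lemma 5 belongs to $K$. This gives condition (c) and completes the proof of the theorem.

**Proof.** We know that $E\le J_\phi$ on every simplex $S$. Suppose equality holds at one interior point, with the maximum in (EQ 3) attained by $f$. Then the convex function $\phi-f$ is affine on $S$, and equality holds throughout $S$.

We prove equality by induction on the dimension of $S$, starting from Lemma 5. By continuity we may assume that $\phi$ is differentiable at a vertex $a$ of $S$. If every edge at $a$ is flat, then $\phi$ agrees at all the vertices with its tangent plane at $a$. By convexity it agrees with that plane on $S$, and $E=J_\phi=0$. Otherwise Lemma 3, the inductive hypothesis and (EQ 2) give an interior point $y$ with

$$E(y,S)=J_\phi(y,az)+\tau J_\phi(z,S')=J_\phi(y,S).$$

This completes the induction.

Thus for every $k$-simplex $S$ there is an $f\in K$ with $\phi-f$ affine on $S$. If $S$ contains the origin and the standard basis vectors, normalization gives $f=\phi$ on $S$. Let $S$ grow to fill $\Re^k$. Since $K$ is closed, $\phi\in K$. Q.E.D.

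We call $F$ *translation invariant* if it contains $f(\cdot+t)$ for every $f\in F$ and $t\in\Re^k$.

**Corollary 1.** Let $F$ be admissible and translation invariant, and suppose every sample has an optimal triangulation. Then $\phi$ is a positive semidefinite quadratic form plus an affine function. If $F$ is also invariant under rotations, the form is $C|x|^2$, so $F$ has exactly the worst case errors of the class in [Omohundro, 1989].

**Proof.** Since $J_\phi=E$ is translation invariant, $\phi(x+t)-\phi(x)$ is affine in $x$. As $\phi(0)=0$, the symmetric function $\beta(x,t)=\phi(x+t)-\phi(x)-\phi(t)$ is bilinear. Then $\phi(x)-\beta(x,x)/2$ is additive and continuous, hence linear. The form $\beta(x,x)/2$ equals $E(0,[-x,x])$, so it is nonnegative and inherits rotation invariance. Q.E.D.

For example, let $F$ consist of the $C^2$ functions whose Hessians lie in a compact convex set $\mathcal H=-\mathcal H$ of symmetric matrices. Then optimal triangulations always exist *if and only if $\mathcal H$ has a greatest element $H$ in the positive semidefinite order*. Given $H$, the function $x^THx/2$ lies in $F$ and controls it. Conversely, the Hessian of the quadratic $\phi$ dominates every member of $\mathcal H$ by control. It belongs to $\mathcal H$ because averages of Hessians against a smooth compactly supported probability density pass to locally uniform limits.

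The unit ball of the operator norm has greatest element $I$. The unit ball of the Frobenius norm has none, since a matrix dominating $vv^T$ for every unit vector $v$ has Frobenius norm at least $\sqrt k$.

The theorem also settles the corresponding question for mean squared error, where the triangulation is again chosen from the inputs alone.

**Corollary 2.** Let $X$ be a random function on $\Re^k$, $k\ge2$, which has finite second moments and is continuous in mean square. Every sample has a triangulation minimizing the mean squared error at every point if and only if

$$X(x)=\xi\,\phi(x)+\alpha(x)\quad\text{almost surely, for each }x,$$

where $\phi$ is a fixed convex function, $\xi$ is a scalar random variable and $\alpha$ is a random affine function.

**Proof.** For $X$ of this form the $\phi$-Delaunay triangulations are optimal. For the converse, normalize $X$ and let $F$ consist of the functions $\mathbb E[\xi X(\cdot)]$ with $\mathbb E\xi^2\le1$. This class is admissible and symmetric. It is closed by weak compactness of the unit ball of $L^2$, so $K=F$. Its worst case error $E$ is the root mean squared error of $X$. Theorem 1 gives $\phi=\mathbb E[\xi X(\cdot)]$ with $J_\phi=E$. At every point of every simplex,

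$$\mathbb E\,(J_X-\xi J_\phi)^2=E^2-2E^2+E^2\,\mathbb E\xi^2\le0.$$

Thus $X-\xi\phi$ is an affine map into $L^2$. Being normalized, it is zero. Q.E.D.

Neither hypothesis of Theorem 1 can be dropped. When $k=1$ each sample has only one triangulation. For the class of all continuous functions bounded by one, every triangulation has error $2$ away from the sample points and so is optimal, yet no function controls the class.

## Triangulations Within a Constant Factor

We now show that, for translation invariant classes, allowing a constant factor produces nothing essentially new. The second derivatives must still be bounded, and a Delaunay triangulation still works.

**Theorem 2.** Let $F$ be an admissible, translation invariant class on $\Re^k$, $k\ge2$. Suppose every sample in convex position has an $M$-optimal triangulation. Then there is a positive semidefinite quadratic form $Q$ such that, for every simplex $S$ and every $y\in S$,

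$$\frac{J_Q(y,S)}{k^2M^4}\le E(y,S)\le J_Q(y,S). \tag{EQ 9}$$

In particular $Q$ controls $F$, and every $Q$-Delaunay triangulation of every sample is $k^2M^4$-optimal.

The last sentence follows directly from (EQ 9). We prove (EQ 9) in three lemmas, each under the hypotheses of the theorem.

**Lemma 7.** There is a finite function $q\ge0$ on $\Re^k$, with $q(su)=s^2q(u)$ for real $s$, such that for all $x$, $u\ne0$ and $0\le t\le1$,

$$\frac{t(1-t)}{M}\,q(u)\le E(x+tu,[x,x+u])\le t(1-t)\,q(u). \tag{EQ 10}$$

**Proof.** Fix $v\ne0$ and put $\omega(v)=E(0,[-v,v])$. For integers $j$ let $\rho_j=J(jv,[(j-1)v,(j+1)v])$. By translation invariance, $N(\rho_j)=\omega(v)$. For a finitely supported probability vector $\pi$ on the integers put

$$\Phi(\pi)=N\Big(\sum_j\pi_j\rho_j\Big)\le\omega(v).$$

For $0<i<n$, let $\pi^{i,n}$ be the probability vector that vanishes for $j\le0$ and $j\ge n$, equals $2/n$ at $i$, and is affine on each of $[0,i]$ and $[i,n]$. Summing by parts twice gives

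$$J(iv,[0,nv])=i(n-i)\sum_j\pi^{i,n}_j\rho_j. \tag{EQ 11}$$

We claim that $\Phi(\pi)\ge\omega(v)/M$ for every $\pi$. Apply Lemma 1(a) to the polygon with vertices $w_j=(j,j^2)$, $0\le j\le n$, where $n\ge3$, and to the map $A(s,t)=sv$. The tiling is a triangulation of a convex polygon. It contains a triangle $\sigma=w_{i-1}w_iw_{i+1}$ with $0<i<n$, as we see by choosing an edge $w_rw_s$ with $s-r\ge2$ as small as possible.

The point $w=(i,i^2+1)$ is the midpoint of $w_{i-1}w_{i+1}$, so $E^A(w,\sigma)=\omega(v)$. The triangle $\sigma'=w_0w_iw_n$ overlaps $\sigma$. It also contains $w$, since $(i,in)$ lies on $w_0w_n$ and

$$w=(1-\gamma)w_i+\gamma\,(i,in),\qquad \gamma=\frac1{i(n-i)}.$$

Hence $E^A(w,\sigma')=\gamma E(iv,[0,nv])=\Phi(\pi^{i,n})$. For each $n$ we have therefore found a vector $\pi^n=\pi^{i,n}$ with $\Phi(\pi^n)\ge\omega(v)/M$.

We transfer this bound to any fixed $\pi$ by the standard device of averaging over translations. Shifting $\pi^n$ by one place changes it by $4/n$ in the $\ell^1$ norm, so the convolution satisfies $\|\pi*\pi^n-\pi^n\|_1\to0$. On the other hand $\pi*\pi^n$ is an average of shifts of $\pi$. Therefore

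$$\Phi(\pi)\ge\Phi(\pi*\pi^n)\ge\Phi(\pi^n)-o(1),$$

which proves the claim. By (EQ 11), for all $0<i<n$,

$$\frac{i(n-i)}{M}\,\omega(v)\le E(iv,[0,nv])\le i(n-i)\,\omega(v). \tag{EQ 12}$$

The case $n=2i$ reads $\omega(iv)\le i^2\omega(v)\le M\omega(iv)$. So, as $n$ runs through the powers of two, $n^2\omega(u/n)$ is nondecreasing and has a finite limit $q(u)$. For dyadic $s=i/n>0$ we have $\omega(su)\le i^2\omega(u/n)\le s^2q(u)$. By continuity, $q(u)=\sup_{s>0}\omega(su)/s^2$. With $q(0)=0$, this function is even and homogeneous of degree two. Finally put $v=u/n$ and $i=tn$ in (EQ 12) and let $n$ grow. This gives (EQ 10) for dyadic $t$ and $x=0$. Continuity and translation invariance give the rest. Q.E.D.

**Lemma 8.** If $y=\sum\lambda_ip_i$ is interior to a simplex $S$ of positive dimension, then for each $i$

$$\frac{\lambda_i}{1-\lambda_i}\,\frac{q(p_i-y)}{M^2}\le E(y,S)\le\sum_{r<s}\lambda_r\lambda_s\,q(p_r-p_s). \tag{EQ 13}$$

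**Proof.** Put $a=p_i$ and $\tau=1-\lambda_i$, and write $y=(1-\tau)a+\tau z$ with $z$ in the opposite facet $S'$. We first show that $E(y,az)\le ME(y,S)$. If $E(z,S')=0$ this follows from (EQ 2). Otherwise, for $d$ just beyond $z$ on the ray from $a$, we have $ME(z,ad)<E(z,S')$. The triangulation of the bipyramid supplied by Lemma 1(b) must then be the one with the edge $ad$. So $E(y,ad)\le ME(y,S)$, and we let $d$ tend to $z$. The lower bound now follows from (EQ 10), because $y-a=\tau(z-a)$.

The upper bound is the familiar estimate in terms of edge directions; compare [Waldron, 1998]. Let $G(y)$ denote the right side of (EQ 13). Along a line $y+t(p_r-p_s)$ it is quadratic in $t$, and the coefficient of $t^2$ is $-q(p_r-p_s)$. By the upper bound in (EQ 10), $J_f(\cdot,S)-G$ is convex along every such line for $f\in K$. It vanishes at the vertices. Any other point of $S$ lies on such a line between two points of $S$ with fewer positive barycentric coordinates. Induction on the number of positive coordinates gives $J_f\le G$. Q.E.D.

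**Lemma 9.** There is a positive semidefinite quadratic form $Q$ with $Q/(kM^2)\le q\le Q$. It satisfies (EQ 9), which proves the theorem.

**Proof.** Let $u_1,\dots,u_j$ be linearly independent, and let $\alpha_1,\dots,\alpha_j$ be positive with sum one. Apply (EQ 13) at the vertex $0$ of the simplex with vertices $0,u_1/\alpha_1,\dots,u_j/\alpha_j$, using the weights $1-\varepsilon,\varepsilon\alpha_1,\dots,\varepsilon\alpha_j$. Dividing by $\varepsilon$ and letting $\varepsilon\to0$ gives $q(\sum u_r)\le M^2\sum q(u_r)/\alpha_r$. Taking the infimum over the $\alpha_r$, we obtain

$$\sqrt{q\big(\textstyle\sum u_r\big)}\le M\sum_r\sqrt{q(u_r)}. \tag{EQ 14}$$

Define the seminorm $\|u\|$ as the infimum of $\sum\sqrt{q(u_r)}$ over all finite decompositions $u=\sum u_r$. Only independent decompositions need be considered. Indeed, given a relation $\sum c_ru_r=0$, we may replace $u_r$ by $(1+tc_r)u_r$. The cost is affine in $t$ while these factors are nonnegative, so we can make one term vanish without increasing it. Thus (EQ 14) gives

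$$\|u\|^2\le q(u)\le M^2\|u\|^2.$$

By the theorem of [John, 1948], for every norm on a space of dimension at most $k$ there is a quadratic form $Q_0$ with $Q_0/k\le\|\cdot\|^2\le Q_0$. Apply this to the quotient of $\Re^k$ by the null space of our seminorm, and take $Q=M^2Q_0$.

For any quadratic form,

$$J_Q(y,S)=\sum_{r<s}\lambda_r\lambda_sQ(p_r-p_s)=\sum_i\lambda_iQ(p_i-y).$$

The first expression and the upper bound in (EQ 13) give $E\le J_Q$. Multiply the lower bound in (EQ 13) by $1-\lambda_i$ and sum over $i$. Since $\sum(1-\lambda_i)\le k$, we get

$$kE(y,S)\ge\frac1{M^2}\sum_i\lambda_i\,q(p_i-y)\ge\frac{J_Q(y,S)}{kM^4}.$$

This proves (EQ 9) at interior points, and continuity extends it to the boundary. Q.E.D.

Consider the class defined by $|f(x)-f(x')|\le|x-x'|^\alpha$ with $0<\alpha\le1$, or the class defined by $|\nabla f(x)-\nabla f(x')|\le|x-x'|^\alpha$ with $0<\alpha<1$. Each is admissible and translation invariant, and neither is controlled by a quadratic form. So for each of these classes and every $M$ there is a sample on which every triangulation is, at some point, more than $M$ times worse than another. Within this scale of smoothness, constant factor optimality is possible only at the endpoint of Lipschitz gradients, where the Delaunay triangulation is exactly optimal.

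We do not claim that the factor $k^2M^4$ is sharp, and we leave open whether Theorem 2 has an analog without translation invariance.
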